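# Neural tangent kernels, radial transports, and a short proof of universal approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ji, Telgarsky, and Xian gave rates at which the shallow *neural tangent kernel (NTK)* approximates a continuous function, with weights near their Gaussian initialization and the ReLU network near its linearization. This paper gives a short proof of their theorem from one explicit transport mapping. Two choices remove most of the work. First, each weight moves along its own direction, so a wide enough network *equals* its linearization. Second, the size of the move comes from the second derivative of a Gaussian-windowed cosine integral. The resulting mapping is bounded without truncation, and the ReLU undoes the derivative with no boundary terms. The proof also lowers the sufficient width from roughly $1/\delta^{10d}$ to roughly $1/\delta^{2d}$, where $\delta$ is the continuity scale of the target.

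## 1 Main result and overview

Write $\sigma(z):=\max\{0,z\}$ and $\sigma'(z):=\mathbf 1[z\ge 0]$, and absorb biases through $\tilde x=(x,1)$ and $\tilde w=(w,b)$ in $\mathbb R^{d+1}$. A shallow ReLU network with weights $\tau_j$ and signs $s_j$, and its linearization around initial weights $\tilde w_j$, are

$$
N(x):=\frac{\epsilon}{\sqrt m}\sum_{j=1}^m s_j\,\sigma(\langle\tau_j,\tilde x\rangle),
\qquad
L(x):=\frac{\epsilon}{\sqrt m}\sum_{j=1}^m s_j\langle\tau_j,\tilde x\rangle\,\sigma'(\langle\tilde w_j,\tilde x\rangle).
\tag{1.1}
$$

The function $L$ is the finite width NTK predictor. The main theorem of Ji, Telgarsky, and Xian (2020), henceforth JTX, makes three simultaneous claims about a continuous target $f$: each $\tau_j$ is near $\tilde w_j$, the predictor $L$ is near $f$, and $N$ is near $L$.

**Contributions.** The proof given here rests on two short lemmas.

- **Radial transports (cf. Lemma 2.1).** If $\tau_j$ is a nonnegative multiple of $\tilde w_j$, the $j$th terms of $N$ and $L$ agree at every input. This replaces the probabilistic analysis of changing activations.
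- **A bounded transport in closed form (cf. Lemma 3.1).** One formula gives a radial transport whose infinite width network is exactly a Gaussian average of the target. There are no constant or linear terms to represent separately, and no frequencies to discard.
- **Continuous functions (cf. Theorem 1.1 and Corollary 1.2).** Together the lemmas give explicit bounds which imply the theorem of JTX at every width.

The rest of this section states the results and reviews related work. Section 2 treats sampling, Section 3 builds the transport, Section 4 deduces the main results, and Section 5 lists open problems. Appendix A states the three textbook facts used, and Appendices B and C prove the two lemmas.

### 1.1 Notation, intuition, and main result

Let $G$ be the standard Gaussian density on $\mathbb R^{d+1}$. The weights $\tilde w_j\sim G$ and the uniform signs $s_j\in\{\pm1\}$ are all independent. Given a *transport mapping* $\mathcal T:\mathbb R^{d+1}\to\mathbb R^{d+1}$, a width $m\ge1$, and $\eta\in(0,1)$, the transported weights are defined as in JTX:

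$$
\tau_j:=\frac{s_j\mathcal T(\tilde w_j)}{\epsilon\sqrt m}+\tilde w_j\mathbf 1[\|\tilde w_j\|\le R],
\qquad
R:=\sqrt{d+1}+2\sqrt{\ln(m/\eta)}.
\tag{1.2}
$$

Call $\mathcal T$ *radial* if $\mathcal T(\tilde w)=q(\tilde w)\tilde w$ for a scalar function $q$. Its infinite width NTK is then

$$
F(x):=\mathbb E_{\tilde w}\,\langle\mathcal T(\tilde w),\tilde x\rangle\,\sigma'(\langle\tilde w,\tilde x\rangle)
=\mathbb E_{\tilde w}\,q(\tilde w)\,\sigma(\langle\tilde w,\tilde x\rangle).
\tag{1.3}
$$

Integrating against a ReLU undoes two derivatives in the bias. Thus the choice $q=\partial_b^2\Psi/G$ gives $F(x)=\int\Psi(w,-\langle w,x\rangle)\,dw$. The task is to find a function $\Psi$ which decays faster than $G$ and makes this integral close to $f(x)$.

Throughout, $f:\mathbb R^d\to\mathbb R$ is continuous, and $\epsilon>0$ and $\delta\in(0,1]$ satisfy

$$
|f(x)-f(x')|\le\epsilon
\quad\text{whenever}\quad
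\|x-x'\|\le\delta\ \text{ and }\ \max\{\|x\|,\|x'\|\}\le1+\delta.
$$

Set $M:=\sup_{\|x\|\le1+\delta}|f(x)|$, and let $P$ be any probability measure on the unit ball.

**Theorem 1.1.** *If $M\ge\epsilon$, define*

$$
\lambda:=\frac{2}{\delta}\Big(\sqrt d+\sqrt{2\ln(M/\epsilon)}\Big),
\qquad
A:=200\,M\lambda^{d+2},
$$

*and otherwise define $A:=0$. There is a radial transport $\mathcal T$, independent of $m$, $\eta$, and $P$, with $\sup_{\tilde w}\|\mathcal T(\tilde w)\|\le A$, such that with probability at least $1-2\eta$,*

$$
\max_j\|\tau_j-\tilde w_j\|\le\frac{A}{\epsilon\sqrt m},
\tag{1.4}
$$

$$
\|f-L\|_{L_2(P)}\le3\epsilon+\sqrt2\Big(\frac A{\sqrt m}+\epsilon R\Big)\Big(1+\sqrt{2\ln(1/\eta)}\Big),
\tag{1.5}
$$

$$
\sup_{\|x\|\le1}|N(x)-L(x)|\le\sqrt2\,A\cdot\mathbf 1[\epsilon\sqrt m<A].
\tag{1.6}
$$

For fixed $d$, width $(A/\epsilon)^2=\widetilde O\big(M^2/(\epsilon^2\delta^{2d+4})\big)$ therefore gives error $\widetilde O(\epsilon)$, with no linearization error at all. Weakening these bounds yields the original statement.

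**Corollary 1.2 (main theorem of JTX).** *There is a transport mapping $\mathcal T$ with*

$$
B:=\sup_{\tilde w}\|\mathcal T(\tilde w)\|=O\bigg(\frac{M^5d^{(5d+9)/2}}{\epsilon^4\delta^{5(d+1)}}\bigg)
$$

*such that, for every $m$ and $\eta$, with probability at least $1-3\eta$, the weights satisfy $\max_j\|\tau_j-\tilde w_j\|\le B/(\epsilon\sqrt m)$, and*

$$
\begin{aligned}
\|f-L\|_{L_2(P)}&\le\widetilde O\bigg(\Big[\frac B{\sqrt m}+\epsilon\sqrt d\Big]\sqrt{\ln(1/\eta)}\bigg),\\
\|N-L\|_{L_2(P)}&\le\widetilde O\bigg(\Big[\frac{B^2}{\epsilon m^{3/2}}+\frac{B\sqrt d}{m}+\frac B{\sqrt m}+\epsilon\sqrt d\Big]\sqrt{\ln(1/\eta)}\bigg).
\end{aligned}
$$

Here $O$ hides an absolute constant. The notation $\widetilde O$ also hides the factor $\sqrt{\ln(m/\eta)}$ coming from $R$, as it does in JTX.

### 1.2 Related work

**The original proof.** The transport framework, the use of random signs to center the initial weights, and the Gaussian smoothing of a target cut off outside a ball are all taken from JTX; see also Bailey et al. (2019). Their construction writes the smoothed target as a constant plus a threshold network, using the polar form of its Fourier transform. The resulting transport is unbounded, so they truncate it and estimate Gaussian tail moments. This truncation produces the exponent $10d$. They then compare $N$ with $L$ through a bound on activation changes and a second sampling argument. None of these steps is needed here. JTX mention radial mappings in their Section 5, but set them aside as giving no improvement.

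**Linearization and sampling.** The NTK is due to Jacot et al. (2018), and Chizat et al. (2019) explain the role of scaling. The notes of Telgarsky (2021) streamline the Fourier representation and the linearization estimate, still handling the latter by counting activation changes. The sampling argument below is Maurey's (Pisier, 1981), used for networks by Barron (1993), and combined with bounded differences as in JTX.

**Random features and integral representations.** Writing a Gaussian kernel as an average of cosines underlies the random features of Rahimi and Recht (2007). The conversion of cosines into ReLUs through a second derivative is also well known.

- Gonon et al. (2020) represent the leftover affine part separately.
- Bresler and Nagaraj (2020) avoid an affine part by using a smooth, compactly supported density on the bias. They pay for the event that a projection leaves a fixed interval.
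- Salanevich and Schavemaker (2023) treat Lipschitz targets with Gaussian weights, uniform biases, and a frequency cutoff built from Bessel functions.

The last two constructions are the closest to Section 3. The formula there is also a relative of the ridgelet transform (Murata, 1996; Candès, 1999; Sonoda and Murata, 2017), of which Sonoda et al. (2026) study a Gaussian-weighted version. The observation used here is that a Gaussian window on the bias needs no correction, since it only changes the covariance of the smoothing.

Comparable or better exponents are known for random features and Lipschitz targets (Bach, 2017; Hsu et al., 2021; Salanevich and Schavemaker, 2023). No improvement is claimed in that setting.

## 2 Sampling from a radial transport

This section reduces all three claims to finding a suitable scalar function $q$.

**Lemma 2.1.** *Let $A\ge0$, and let $\mathcal T(\tilde w)=q(\tilde w)\tilde w$, where $q$ is measurable and $(1+\|\tilde w\|)|q(\tilde w)|\le A$ everywhere. With probability at least $1-2\eta$, both (1.4) and (1.6) hold, and*

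$$
\|F-L\|_{L_2(P)}\le\sqrt2\Big(\frac A{\sqrt m}+\epsilon R\Big)\Big(1+\sqrt{2\ln(1/\eta)}\Big).
\tag{2.1}
$$

The bound (2.1) holds because $L$ averages $m$ independent bounded functions with mean $F$. The other two bounds are deterministic once all $\|\tilde w_j\|\le R$. In that case $\tau_j=(1+u_j)\tilde w_j$ with $|u_j|\le A/(\epsilon\sqrt m)$, and a node contributes to $N-L$ only if $u_j<-1$. The full proof is in Appendix B.

## 3 A concrete transport mapping via a Gaussian window

Let $g(y):=f(y)\mathbf 1[\|y\|\le1+\delta]$. For a frequency scale $\lambda\ge2$, define

$$
\Psi(w,b):=\Big(\frac{\lambda}{2\pi}\Big)^{d}e^{-\|w\|^2-b^2}\int g(y)\cos\big(\lambda(\langle w,y\rangle+b)\big)\,dy,
\qquad
q:=\frac{\partial_b^2\Psi}{G}.
\tag{3.1}
$$

**Lemma 3.1.** *The function $q$ in (3.1) has the following properties.*

1. *For every $\tilde w$, $\;(1+\|\tilde w\|)|q(\tilde w)|\le200\,M\lambda^{d+2}$.*
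2. *For every $x$, the network (1.3) satisfies $F(x)=\mathbb E\,g(x+Z_x)$, where $Z_x$ is a centered Gaussian vector with covariance $\Sigma_x:=2(I+xx^{\mathsf T})/\lambda^2$.*

The window $e^{-\|w\|^2-b^2}$ is responsible for both parts. It is proportional to $G^2$, so Gaussian decay survives the division by $G$. On the hyperplane $b=-\langle w,x\rangle$ it equals $e^{-w^{\mathsf T}(I+xx^{\mathsf T})w}$, whose cosine transform is again a Gaussian. The full proof is in Appendix C.

## 4 Approximating continuous functions

The covariance $\Sigma_x$ varies with $x$, so $F$ is not a convolution. This does no harm, because approximation only requires $Z_x$ to be small.

**Proof of Theorem 1.1.** By Lemma 2.1 and the triangle inequality, it suffices to find $q$ with $(1+\|\tilde w\|)|q(\tilde w)|\le A$ and with $|F-f|\le3\epsilon$ on the unit ball. If $M<\epsilon$, take $q=0$.

Otherwise take $q$ from (3.1), noting that $\lambda\ge2$. The first part of Lemma 3.1 is the required bound on $q$. For $\|x\|\le1$, the eigenvalues of $\Sigma_x$ are at most $4/\lambda^2$. With $Z$ a standard Gaussian vector in $\mathbb R^d$, the tail bound (A.2) and the choice of $\lambda$ give

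$$
\Pr[\|Z_x\|>\delta]\le\Pr[\|Z\|>\lambda\delta/2]\le\epsilon/M.
$$

The difference $|g(x+Z_x)-f(x)|$ is at most $\epsilon$ when $\|Z_x\|\le\delta$, and is always at most $2M$. The second part of Lemma 3.1 now yields

$$
|F(x)-f(x)|\le\epsilon+2M\cdot\frac{\epsilon}{M}=3\epsilon.\qquad\blacksquare
$$

**Proof of Corollary 1.2.** The claim is vacuous unless $\eta<1/3$, in which case $\ln(1/\eta)>1$ and $R\le4\sqrt{d\ln(m/\eta)}$. If $M<\epsilon$, Theorem 1.1 gives the claim with $B=0$.

Otherwise put $B:=A^2/\epsilon$. Since $A\ge M\ge\epsilon$, it holds that $B\ge A$, so (1.4) and (1.5) imply the first two conclusions. The third follows from (1.6), because

$$
A\cdot\mathbf 1[\epsilon\sqrt m<A]\le\frac{A^2}{\epsilon\sqrt m}=\frac B{\sqrt m}.
$$

To bound $B$, let $\ell:=\ln(M/\epsilon)\ge0$. Cauchy–Schwarz gives $\lambda^2\le12(d+\ell)/\delta^2\le12d\,e^{\ell/d}/\delta^2$. As $(d+2)/d\le3$,

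$$
B=\frac{200^2M^2\lambda^{2d+4}}{\epsilon}
\le\frac{200^2\,(12d)^{d+2}M^5}{\epsilon^4\delta^{2d+4}}
=O\bigg(\frac{M^5d^{(5d+9)/2}}{\epsilon^4\delta^{5(d+1)}}\bigg).
$$

The last step uses $\delta\le1$ and the boundedness of $12^{d+2}d^{-(3d+5)/2}$.

So far $B$ is an upper bound on $\sup\|\mathcal T\|$. To match the normalization in the statement exactly, redefine $\mathcal T(0)$ as any vector of norm $B$. Almost surely this changes no $\tau_j$. $\blacksquare$

**Remark 4.1.** The room between $A$ and $B$ is used only when $m<(A/\epsilon)^2$. At all larger widths, the three conclusions hold with $A$ in place of $B$.

The last conclusion does not hold for arbitrary bounded transports, although the sampling theorem in Section 2 of JTX asserts it in that generality. In their Appendix C, the estimate for the mean of the linearization error omits a factor $m$. For a counterexample, let $\mathcal T(w,b)=(0,\operatorname{sgn}b)$, let $\epsilon=1/m$, and let $P$ be the point mass at $0$. Up to errors of at most $R/\sqrt m$, the values $L(0)$ and $N(0)$ are

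$$
\frac1m\sum_j\mathbf 1[b_j>0]
\qquad\text{and}\qquad
\frac1m\sum_j s_j\,\sigma(s_j\operatorname{sgn}b_j).
$$

These converge to $1/2$ and $0$, while the asserted bound tends to $0$. Corollary 1.2 shows that their main theorem nevertheless holds as stated.

## 5 Open problems

JTX asked whether their exponents, roughly $10d$ for the NTK and $2d$ for unconstrained networks, reflect a real separation. Theorem 1.1 brings the leading terms of these two upper bounds together, but says nothing about the optimal rates. Do those differ when each weight must stay near initialization?

A second question concerns training. Exact linearization relies on every weight keeping its direction, which gradient descent need not respect. Can radial transports still serve as comparison points in its analysis, and thereby reduce the width it requires?

## A Standard facts

**Gaussian Fourier transform.** For a positive definite $d\times d$ matrix $\Sigma$, the centered Gaussian density with covariance $\Sigma$ is

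$$
z\mapsto(2\pi)^{-d}\int e^{-\xi^{\mathsf T}\Sigma\xi/2}\cos\langle\xi,z\rangle\,d\xi.
\tag{A.1}
$$

**Gaussian concentration** (Boucheron et al., 2013, Theorem 5.6, applied to the norm). For a standard Gaussian vector $Z$ in $\mathbb R^k$ and $t\ge0$,

$$
\Pr\big[\|Z\|>\sqrt k+t\big]\le e^{-t^2/2}.
\tag{A.2}
$$

**McDiarmid's inequality** (Boucheron et al., 2013, Theorem 6.2). Suppose $D$ is a function of $m$ independent variables, and changing any one of them changes $D$ by at most $c$. Then with probability at least $1-\eta$,

$$
D\le\mathbb E D+c\sqrt{m\ln(1/\eta)/2}.
\tag{A.3}
$$

## B Deferred proof from Section 2

**Proof of Lemma 2.1.** Substituting (1.2) into (1.1) and using $z\sigma'(z)=\sigma(z)$ gives $L=\frac1m\sum_jX_j$, where

$$
X_j(x):=\Big(q(\tilde w_j)+\epsilon\sqrt m\,s_j\mathbf 1[\|\tilde w_j\|\le R]\Big)\,\sigma(\langle\tilde w_j,\tilde x\rangle).
$$

The $X_j$ are independent, and they have mean $F$ because $s_j$ is centered and independent of $\tilde w_j$. On the unit ball $\|\tilde x\|\le\sqrt2$, so $|X_j|\le K:=\sqrt2(A+\epsilon R\sqrt m)$ there. Hence $D:=\|F-L\|_{L_2(P)}$ satisfies

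$$
(\mathbb ED)^2\le\mathbb ED^2=\frac1m\int\operatorname{Var}(X_1(x))\,dP(x)\le\frac{K^2}{m}.
$$

Changing one pair $(\tilde w_j,s_j)$ changes $D$ by at most $2K/m$. Thus (A.3) gives (2.1) with probability at least $1-\eta$.

By (A.2) and a union bound, all $\|\tilde w_j\|\le R$ with probability at least $1-\eta$. On this event,

$$
\tau_j=(1+u_j)\tilde w_j,
\qquad
u_j:=\frac{s_jq(\tilde w_j)}{\epsilon\sqrt m},
\qquad
(1+\|\tilde w_j\|)\,|u_j|\le\frac{A}{\epsilon\sqrt m},
$$

which proves (1.4). The identity $\sigma(cz)-c\,\sigma(z)=\sigma(-c)|z|$, valid for all real $c$ and $z$, then gives

$$
N(x)-L(x)=\frac{\epsilon}{\sqrt m}\sum_{j=1}^ms_j\,\sigma(-1-u_j)\,|\langle\tilde w_j,\tilde x\rangle|.
$$

If $\epsilon\sqrt m\ge A$, then $|u_j|\le1$ and every term vanishes. In any case $\sigma(-1-u_j)\le|u_j|$, so for $\|x\|\le1$ each summand has magnitude at most $\sqrt2A/(\epsilon\sqrt m)$, and $|N(x)-L(x)|\le\sqrt2A$. This proves (1.6). $\blacksquare$

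## C Deferred proof from Section 3

**Proof of Lemma 3.1.** Since $g$ is bounded with compact support, $\Psi$ may be differentiated under the integral sign. The function $\Psi$ and its derivatives in $b$ are each bounded by a polynomial times $e^{-\|\tilde w\|^2}$. This justifies the integrations by parts and the uses of Fubini's theorem below.

**1.** Put $r:=\|\tilde w\|$. For any phase $\theta$, since $\lambda\ge2$,

$$
\Big|\partial_b^2\big[e^{-b^2}\cos(\lambda b+\theta)\big]\Big|
\le\big((\lambda+2|b|)^2+2\big)e^{-b^2}
\le\tfrac32\lambda^2(1+r)^2e^{-b^2}.
$$

The function $g$ vanishes outside the ball of radius $2$, so $|g(y)|\le Me^{2-\|y\|^2/2}$ and $\int|g|\le e^2(2\pi)^{d/2}M$. Combining these bounds with $G(\tilde w)=(2\pi)^{-(d+1)/2}e^{-r^2/2}$ gives

$$
(1+r)|q(\tilde w)|\le\tfrac32e^2\sqrt{2\pi}\;M\lambda^{d+2}\,(1+r)^3e^{-r^2/2}.
$$

The leading constant is below $28$. The inequality $1+r\le2e^{(r-1)/2}$ gives $(1+r)^3e^{-r^2/2}\le8e^{-3/8}<6$, and the claim follows.

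**2.** For fixed $w$ and any $t\in\mathbb R$, integration by parts gives

$$
\int\partial_b^2\Psi(w,b)\,\sigma(t+b)\,db
=-\int_{-t}^\infty\partial_b\Psi(w,b)\,db
=\Psi(w,-t).
$$

Apply this to (1.3) with $t=\langle w,x\rangle$, and then substitute $\xi=\lambda w$:

$$
\begin{aligned}
F(x)&=\int\Psi(w,-\langle w,x\rangle)\,dw\\
&=\int g(y)\Big(\frac\lambda{2\pi}\Big)^d\int e^{-\|w\|^2-\langle w,x\rangle^2}\cos\big(\lambda\langle w,y-x\rangle\big)\,dw\,dy\\
&=\int g(y)\bigg[(2\pi)^{-d}\int e^{-\xi^{\mathsf T}\Sigma_x\xi/2}\cos\langle\xi,y-x\rangle\,d\xi\bigg]dy.
\end{aligned}
$$

By (A.1), the bracket is the density of $x+Z_x$ at $y$. Hence $F(x)=\mathbb E\,g(x+Z_x)$. $\blacksquare$
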